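\documentclass[preprint,10pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bk}{\bm{k}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pfof}[1]{\medskip\noindent\textit{\underline{Proof of #1}}.}

\begin{document}
\begin{frontmatter}

\title{A Continuous Threshold Model with Individual Thresholds:
Identification and Minimax Rates from Few Measurements per Subject}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
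Continuous threshold regression locates a bend in a population curve, while the scientific question often concerns the points at which individual curves bend. This article studies a model in which each subject follows a continuous piecewise linear trajectory with at most $K\geq1$ thresholds. The coefficients have an exponential moment, and their joint distribution with the thresholds is otherwise arbitrary. Each subject is measured $m$ times with independent light-tailed errors, at points that are independent of the trajectory and have a positive joint density. We show that $m=K+1$ identifies the whole distribution, even if the error law is unknown, although one trajectory has up to $2K+2$ parameters. This number is sharp. For $m\leq K$, the joint law of the thresholds is unidentified whenever the $2K+2$ parameters have a density bounded below on some open set. We then consider bounded coefficients, exactly $K$ separated thresholds, slope changes bounded away from zero, Gaussian errors of known variance and a known design density bounded below. The minimax Wasserstein risk for the law of the thresholds from $n$ subjects is $\exp\{-\Theta(\sqrt{\log n})\}$ for $m=K+1$, and $\exp\{-\Theta(\log n/\log\log n)\}$ for every fixed $m\geq K+2$. For growth studies, we construct populations with identical expectile curves in which shorter individuals stop growing later, earlier, or at the same age on average.
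\end{abstract}

\begin{keyword}
Bent line regression \sep Random threshold \sep Identification \sep Minimax rate \sep Expectile regression
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{s:intro}

A continuous threshold model, or bent line model, describes a response by line segments that meet at unknown points. Its theory is well developed for conditional means \citep{hinkley,feder,hansen} and conditional quantiles \citep{li}. \citet{zhang} extended it to the expectiles of \citet{newey}, and obtained a root-$n$ estimator of the threshold at each level. The appeal of the model over a smooth fit is that the threshold has a meaning. In their leading example it is the age at which growth stops. They fitted the model to one height measurement from each of 6,848 Dutch boys, found later thresholds at lower levels, and read this as a sign that shorter boys finish growing later.

However, this reading concerns individuals. Each boy has his own growth curve and his own threshold, and it has long been known that a population curve need not resemble the individual ones \citep{merrell}. What one wants is the distribution of the individual thresholds, jointly with the other features of the curves. Random change point models address this with longitudinal data and parametric random effects \citep{kiuchi,dominicus,muggeo}. When each subject has only a few visits, it is not clear whether their conclusions come from the data or from the parametric form. This raises two questions. How many measurements per subject identify the distribution of the thresholds without such a form? How well can it then be estimated?

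The closest results concern models without thresholds. For a random straight line, one observation per subject identifies the law of the intercept and the slope, under a tail condition if the covariate has bounded range \citep{beranhall,beranmillar,masten}. Rates of estimation are given by \citet{hoderlein} and \citet{gaillac}. \citet{arellano} identify coefficient distributions in linear panels with more periods than random coefficients. These arguments use linearity in the random parameters, which fails for a threshold. Methods for sparse functional data recover the mean and the covariance from few visits \citep{yao}, but two moments do not determine the law of a non-Gaussian trajectory. We are not aware of an earlier answer to either question.

This article gives three results for trajectories with up to $K$ thresholds. First, $K+1$ measurements at random times identify the joint law of the number of thresholds, their positions and all coefficients. We assume light tails, independent errors and visit times unrelated to the trajectory. The thresholds may be arbitrarily close, may have overlapping supports, and may depend on the slopes in any way. In particular, two visits suffice for the bent line, even though the two points of every subject lie on a straight line. Second, $K$ measurements do not identify the joint law of the thresholds at any distribution whose $2K+2$ parameters have a density bounded below on an open set. Third, for a bounded and separated class with Gaussian errors, we find the order of the logarithm of the minimax risk for every fixed number of measurements. This order changes at $K+1$ and at $K+2$ measurements, and nowhere else.

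Section~\ref{s:method} presents the model, the identification results, the estimator and its rates. Section~\ref{s:app} returns to the growth question, and Section~\ref{s:conclude} lists some open problems. The regularity conditions and all proofs are in the Appendix.

\section{Methodology}\label{s:method}

\subsection{Model}

Fix $K\geq1$ and scale the covariate to $[0,1]$. A subject has the random trajectory
\begin{equation}\label{traj}
f(x)=A+Bx+\sum_{k=1}^{N}C_k(x-T_k)_+,\qquad 0\leq x\leq1,
\end{equation}
where $0\leq N\leq K$, $0<T_1<\dots<T_N<1$ and all $C_k\neq0$. This representation is unique. Let $P$ be the law of $(N,A,B,\bC,\bT)$, and let $P_T$ be the law of $\bT=(T_1,\dots,T_N)$. We write
\[
L_k(x)=A_k+B_kx=A+Bx+\sum_{l\leq k}C_l(x-T_l),\qquad k=0,\dots,N,
\]
for the successive lines. With $H_k=f(T_k)$, we call $(T_k,H_k)$ the $k$th corner.

Each subject is measured $m$ times:
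\begin{equation}\label{obs}
Y_j=f(X_j)+e_j,\qquad j=1,\dots,m.
\end{equation}
The data are $n$ independent copies $(\bX_i,\bY_i)$ of $(\bX,\bY)$. The visits are listed in random order, so $\bX$ ranges over $[0,1]^m$. The error at $x$ has an unknown law $G_x$ whose $\tau$-expectile is zero, for a given $\tau\in(0,1)$. Thus $f$ is the subject's own $\tau$-expectile curve, and heteroscedasticity is allowed. If $m=K=1$ and $P$ is a point mass, this is the model of \citet{zhang} without additional covariates.

\subsection{Identification}

\begin{theorem}\label{thm:id}
Let $m\geq K+1$. Among models satisfying Conditions (A1)--(A3) in the Appendix, the law of $(\bX,\bY)$ determines $P$ and all the error laws $G_x$.
\end{theorem}

The proof rests on one identity. Suppose that a smooth function $\phi$ vanishes outside an interval in which $T_k$ is the only threshold. Then, for every integer $a\geq1$,
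\begin{equation}\label{key}
C_k^a\,\phi(T_k)=\frac{(-1)^{a+1}}{a!}\int\phi^{(a+1)}(x)\{f(x)-L_{k-1}(x)\}^a\,dx .
\end{equation}
Hence, if moments involving the line $L_{k-1}$ are available, one more measurement gives moments involving both $T_k$ and $C_k$, and so the next line. One measurement is spent on $L_0$ and one on each threshold. We cannot see which subjects have their thresholds in the chosen intervals. However, after \eqref{key} is expanded, each integral vanishes on trajectories that are straight on its interval. All other subjects therefore drop out exactly.

The next result shows that no measurement can be saved.

\begin{theorem}\label{thm:nonid}
Let $m\leq K$. Suppose that $P$ dominates a positive multiple of Lebesgue measure on a nonempty open subset $O$ of the parameter set $\{N=K\}\subset\mathbb{R}^{2K+2}$. Then there is a law $P'$ such that
\begin{itemize}
\item[(i)] $P'-P$ has a smooth density with compact support in $O$;
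\item[(ii)] $(f(x_1),\dots,f(x_m))$ has the same law under $P$ and $P'$ for every $\bx\in[0,1]^m$;
\item[(iii)] $P_T'\neq P_T$.
\end{itemize}
\end{theorem}

The set $O$ may be arbitrarily small. The failure is therefore not caused by small slope changes, close thresholds, heavy tails or noise. A count of dimensions suggests that $P$ is unidentified, since it has $2K+2$ arguments and the data have only $2m$. Such a count says nothing about $P_T$, which has only $K$ arguments. We construct instead a differential operator that annihilates the observable functionals but not all functions of $\bT$. It plays a role similar to the equation of \citet{john} for line integrals.

\subsection{Estimation procedure}\label{ss:est}

For estimation we assume that the design density $g$ is known and that the errors are $N(0,\sigma^2)$ with known $\sigma>0$; see Condition (A4). A \emph{kernel} of order $m$ and degree $d$ is a function
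\[
\Psi(\bx,\by)=\sum_{|r|\leq d}\psi_r(\bx)\,y_1^{r_1}\cdots y_m^{r_m},\qquad \bx\in[0,1]^m,
\]
with bounded measurable coefficients. Put
\[
\|\Psi\|=\sum_r\sup_{\bx}|\psi_r(\bx)|,\qquad
\langle\Psi,f\rangle=\int_{[0,1]^m}\Psi\big(\bx,f(x_1),\dots,f(x_m)\big)\,d\bx .
\]
A kernel of lower order is regarded as one of order $m$ that ignores the extra arguments. The monic Hermite polynomials satisfy $\E\,\sigma^r\mathrm{He}_r\{(\mu+e)/\sigma\}=\mu^r$ for $e\sim N(0,\sigma^2)$. Hence
\begin{equation}\label{est}
\widehat\mu_n(\Psi)=\frac1n\sum_{i=1}^n\sum_{|r|\leq d}\frac{\psi_r(\bX_i)}{g(\bX_i)}
\prod_{j=1}^m\sigma^{r_j}\mathrm{He}_{r_j}(Y_{ij}/\sigma)
\end{equation}
is unbiased for $\E\langle\Psi,f\rangle$.

We estimate $P_T$ over the class $\mathcal{P}_\delta$ of Condition (A5). In this class $N=K$, the coefficients are bounded, $\delta\leq|C_k|\leq1/\delta$, and $\bT$ lies in
\[
\Delta_\delta=\{\bt:\ t_{k+1}-t_k\geq\delta,\ k=0,\dots,K\},\qquad t_0=0,\quad t_{K+1}=1 .
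\]
Identity \eqref{key} always carries a positive power of $C_k$. To remove this weight we use the polynomial
\begin{equation}\label{q}
q_D(c)=1-(1-\delta^2c^2)^D .
\end{equation}
It has no constant term, and $0\leq1-q_D(c)\leq(1-\delta^4)^D$ for $\delta\leq|c|\leq1/\delta$.

Fix a smooth function $\kappa\geq0$ that vanishes outside $[-1,1]$, with $\sum_{l\in\mathbb{Z}}\kappa(u-l)=1$ and $\sup|\kappa^{(s)}|\leq M^{s+1}(s!)^2$ for some $M$ and all $s$. The convolution of the indicator of $[-1/2,1/2]$ with a normalized bump function of Gevrey order two has these properties.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1} ($m\geq K+1$):
\begin{description}
\item[1] Choose an integer $D\geq2$ with $h=e^{-D}<\delta/4$. For $l\in\mathbb{Z}^K$ let $\phi_l(\bt)=\prod_k\kappa(t_k/h-l_k)$. Keep the indices $l$ for which $\phi_l$ is not identically zero on $\Delta_\delta$.
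\item[2] For each such $l$, form a kernel with
$\langle\Psi_l,f\rangle=\phi_l(\bT)\prod_kq_D(C_k)$.
Use Lemma~\ref{lem:rep} if $m=K+1$ and Lemma~\ref{lem:volt} if $m\geq K+2$.
\item[3] Compute $\widehat p_l=\widehat\mu_n(\Psi_l)$, and let $(\widetilde p_l)$ be a probability vector closest to $(\widehat p_l)$ in the $\ell_1$ norm. The estimate $\widehat P_T$ puts mass $\widetilde p_l$ at the point $hl$.
\end{description}
\end{minipage}}

\subsection{Asymptotic properties}

Let $W_1$ be the Wasserstein distance of order one on $\mathbb{R}^K$. The minimax risk is
\[
\mathcal{R}_n=\inf_{\widehat P_T}\ \sup_{P\in\mathcal{P}_\delta}\E\,W_1(\widehat P_T,P_T),
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:rate}
Fix $K$ and $m$, and assume Conditions (A1), (A2), (A4) and (A5). There are positive constants $c_1,c_2$ such that, for all large $n$:
\begin{itemize}
\item[(i)] if $m\leq K$, then $\mathcal{R}_n\geq c_1$;
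\item[(ii)] if $m=K+1$, then
\[
\exp\big(-c_2\sqrt{\log n}\big)\leq\mathcal{R}_n\leq\exp\big(-c_1\sqrt{\log n}\big);
\]
\item[(iii)] if $m\geq K+2$, then
\[
\exp\Big(-c_2\frac{\log n}{\log\log n}\Big)\leq\mathcal{R}_n\leq
\exp\Big(-c_1\frac{\log n}{\log\log n}\Big).
\]
\end{itemize}
Algorithm 1 attains the upper bounds with $D=\lfloor c\sqrt{\log n}\rfloor$ in (ii) and $D=\lfloor c\log n/\log\log n\rfloor$ in (iii), for a small constant $c>0$.
\end{theorem}

Both rates are faster than every power of $1/\log n$ and slower than every power of $1/n$. Their difference has a simple source. With $K+1$ measurements, a weight of degree $D$ in the slope changes requires of the order of $D$ derivatives of $\phi_l$, at a cost of $h^{-O(D)}$. With one more measurement, all the corners and both end segments can be seen together, and two derivatives in each variable suffice. The lower bound in (ii) shows that the higher cost cannot be avoided. The general method of polynomial approximation, Hermite estimators and moment matching is that of \citet{lepski}, \citet{cai} and \citet{wu}.

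The slow rates come from giving every subject the same weight. Smooth summaries that weight subjects by their slope changes are much easier to estimate, and they need no separation condition.

\begin{proposition}\label{prop:rootn}
Assume Conditions (A1)--(A4) and $m\geq K+1$. Let $\phi_1,\dots,\phi_K$ be smooth functions supported in disjoint closed intervals $J_1<\dots<J_K$ of $(0,1)$. For integers $i,j\geq0$ and $a_1,\dots,a_K\geq1$, let $\Psi$ be the kernel of Lemma~\ref{lem:rep}. Then $\widehat\mu_n(\Psi)$ is unbiased for
\[
\mu=\E\Big\{I(N=K)\,A^iB^j\prod_{k=1}^KC_k^{a_k}\phi_k(T_k)\Big\},
\]
and $\sqrt n\{\widehat\mu_n(\Psi)-\mu\}$ is asymptotically normal with mean zero. The convergence holds jointly for finitely many such moments.
\end{proposition}

\section{Application to Growth Studies}\label{s:app}

Consider trajectories that rise and then stay flat,
\begin{equation}\label{plateau}
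f(x)=H-B(T-x)_+ ,
\end{equation}
where $H$ is adult height, $B>0$ is the growth rate and $T$ is the age at which growth stops. The final slope is now known, so Theorem~\ref{thm:nonid} does not apply. One measurement per child is still not enough.

\begin{proposition}\label{prop:growth}
Under $P_0$, let $T$, $B$ and $H$ in \eqref{plateau} be independent, with $T$ uniform on a compact subinterval of $(0,1)$, $B$ uniform on a compact subinterval of $(0,\infty)$, and $H$ logistic. There are laws $P_+$ and $P_-$ of $(T,B,H)$, with the same support as $P_0$, such that
\begin{itemize}
\item[(i)] $f(x)$ has the same law under $P_0$, $P_+$ and $P_-$ for every $x$;
\item[(ii)] $\E(T\mid H)$ is strictly increasing under $P_+$ and strictly decreasing under $P_-$.
\end{itemize}
\end{proposition}

The three populations have the same expectile and quantile curves at every level. Any procedure applied to a cross-section has the same distribution under all three, including the level-specific threshold estimates of \citet{zhang}. This does not show that their reading of the Dutch data is false. It shows that a cross-section cannot in general settle the sign of the association.

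A second visit at a randomized age changes the situation. Under Conditions (A1)--(A3), Theorem~\ref{thm:id} identifies the joint law of $(T,B,H)$. Suppose also that (A4) holds and that $T$ lies in a known compact subinterval of $(0,1)$. Since $C_1=-B$ and $H=A+BT$, Proposition~\ref{prop:rootn} applies to $\E B$, $\E(BT)$, $\E(BH)$ and $\E(BTH)$. By the delta method, the covariance of stopping age and adult height weighted by the growth rate,
\[
\frac{\E(BTH)}{\E B}-\frac{\E(BT)\,\E(BH)}{(\E B)^2},
\]
has a root-$n$ consistent and asymptotically normal estimator from two visits per child.

\section{Concluding Remarks}\label{s:conclude}

Under light tails, independent errors and uninformative random visit times, the distribution of a trajectory with up to $K$ thresholds is identified by half as many measurements as the trajectory has parameters, and in general not by fewer. In the bounded and separated class with Gaussian errors, one further measurement improves the order of the exponent in the minimax risk. Any fixed number beyond that can affect only its constant.

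Several questions remain. We have not determined the constants in Theorem~\ref{thm:rate}. Algorithm 1 was designed to attain the rates, and we have not studied it in finite samples; a nonparametric likelihood method may be preferable in practice. For $m\leq K$ it would be useful to have sharp bounds on $P_T$, which may be narrow when the slopes vary little. Visit times that depend on the trajectory and serially dependent errors would need new arguments.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}

\noindent\underline{Regularity Conditions}.
\begin{description}
\item[(A1)] $\bX$ is independent of $f$ and has a density $g$ that is positive almost everywhere on $[0,1]^m$.
\item[(A2)] Given $(\bX,f)$, the errors are independent and $e_j$ has law $G_{X_j}$. Each $G_x$ has $\tau$-expectile zero and a moment generating function that is finite near zero. Every moment of $G_x$ is continuous in $x$.
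\item[(A3)] $\E\exp\{c(|A|+|B|+\sum_k|C_k|)\}<\infty$ for some $c>0$.
\item[(A4)] $g$ is known and bounded away from zero, and $G_x=N(0,\sigma^2)$ with known $\sigma>0$. In particular $\tau=1/2$.
\item[(A5)] For a known $\delta$ with $0<\delta<1/(K+1)$, $P$ belongs to the class $\mathcal{P}_\delta$ of all laws under which, almost surely, $N=K$, $\bT\in\Delta_\delta$, $|A|\leq1/\delta$, $|B|\leq1/\delta$ and $\delta\leq|C_k|\leq1/\delta$ for all $k$.
\end{description}
Identification uses only (A1)--(A3). Below, $M$ denotes a constant that may change from line to line. It never depends on $n$, $d$, $D$ or $h$.

\begin{lemma}\label{lem:rep}
Let $K\geq0$, and let $J_0<J_1<\dots<J_K$ be disjoint closed subintervals of $[0,1]$ of positive length. For $k\geq1$ let $\phi_k$ be smooth on $\mathbb{R}$ and zero outside $J_k$. Let $i,j\geq0$ and $a_1,\dots,a_K\geq1$ be integers with sum $d$. There is a kernel $\Psi$ of order $K+1$ and degree $d$ such that, for every trajectory with $N\leq K$,
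\begin{equation}\label{rep}
\langle\Psi,f\rangle=I(N=K)\,A^iB^j\prod_{k=1}^KC_k^{a_k}\phi_k(T_k).
\end{equation}
Moreover, with $M$ depending only on $K$ and $J_0$,
\[
\|\Psi\|\leq(d+2)^{M(d+1)}\prod_{k=1}^K\max_{s\leq d+1}\sup|\phi_k^{(s)}| .
\]
\end{lemma}

\pfof{Lemma \ref{lem:rep}}
Call a functional $f\mapsto\int w(x)f(x)^r\,dx$ \emph{null on $J$} if $w$ vanishes outside $J$ and is orthogonal to all polynomials of degree at most $r$. Such a functional is zero whenever $f$ is linear on $J$.

Call $f$ \emph{aligned} if it has a threshold in the interior of each of $J_1,\dots,J_K$. An aligned $f$ has no other threshold. Hence $f=L_0$ on $J_0$, and $f-L_{k-1}=C_k(x-T_k)_+$ on $J_k$. For smooth $\phi$ vanishing outside $J_k$ and $a\geq1$, repeated integration by parts gives \eqref{key}. Expanding the power, we get
\begin{equation}\label{expand}
C_k^a\phi(T_k)=\sum_{r+u+v=a}\frac{(-1)^{r+1}}{r!\,u!\,v!}\,A_{k-1}^uB_{k-1}^v
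\int x^v\phi^{(a+1)}(x)f(x)^r\,dx .
\end{equation}
Each integral is null on $J_k$, because $r+v\leq a$.

We now rewrite the right side of \eqref{rep} for aligned $f$, working from $k=K$ down to $k=1$. Before step $k$ it is a linear combination of terms
\[
A^iB^j\prod_{l<k}C_l^{a_l}\phi_l(T_l)\times A_k^uB_k^v\,C_k^{a_k}\phi_k(T_k)\times U_{k+1}(f)\cdots U_K(f),
\]
where $U_l$ is null on $J_l$. Initially $u=v=0$. Substitute $A_k=A_{k-1}-C_kT_k$ and $B_k=B_{k-1}+C_k$. The middle factor becomes a combination of monomials in $(A_{k-1},B_{k-1})$ times $C_k^aT_k^s\phi_k(T_k)$, with $a\geq a_k\geq1$. Applying \eqref{expand} with $\phi(t)=t^s\phi_k(t)$ gives the required form for $k-1$. Each step preserves the total degree in the coefficients and the values of $f$.

After step $1$ we have a combination of terms $A^uB^vU_1(f)\cdots U_K(f)$. Let $w_{uv}$ be the polynomial of degree at most $u+v$ with
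\[
\int_{J_0}w_{uv}(x)x^s\,dx=I(s=v)\Big/\binom{u+v}{v},\qquad s=0,\dots,u+v .
\]
Since $f=L_0$ on $J_0$,
\begin{equation}\label{line}
A^uB^v=\int_{J_0}w_{uv}(x)f(x)^{u+v}\,dx .
\end{equation}
Every term is now a product of $K+1$ single integrals, with coefficients that do not depend on $f$. This defines $\Psi$ and proves \eqref{rep} for aligned $f$.

If $f$ is not aligned, it is linear on some $J_k$ with $k\geq1$. Every term of $\langle\Psi,f\rangle$ has a factor that is null on $J_k$, so $\langle\Psi,f\rangle=0$. The right side of \eqref{rep} is also zero.

It remains to bound the norm. Each step multiplies the sum of the absolute coefficients by at most $6^d$. The weights $x^v(x^s\phi_k)^{(a+1)}$ have $s,a\leq d$, so by the Leibniz rule they are at most $(d+1)^{d+1}\max_{s\leq d+1}\sup|\phi_k^{(s)}|$ in absolute value. The orthonormal Legendre polynomials on $J_0$ of degree at most $d$ have coefficients bounded by $M^{d+1}$. Expanding $w_{uv}$ in them gives $\sup_{J_0}|w_{uv}|\leq M^{d+1}$. \qed

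\pfof{Theorem \ref{thm:id}}
For fixed $\bx$, consider the vector $(f(x_j)+e_j)_{j\leq m}$ with independent errors $e_j\sim G_{x_j}$. By (A2) and (A3), its mixed moments are continuous in $\bx$. By (A1), the law of the data determines them almost everywhere, and hence everywhere.

We first recover the errors, by the repeated measurement idea of \citet{kotlarski}. Take $x_1=x_2=x$, which is possible since $m\geq2$. For $r\geq2$, the $r$th cumulant of $Y_1$ minus the joint cumulant of $(Y_1,\dots,Y_1,Y_2)$ of order $r$ is the $r$th cumulant of $G_x$. By (A2), these cumulants determine $G_x$ up to a shift, and the expectile restriction fixes the shift. Induction on $|r|$ then gives all the moments $\E\prod_jf(x_j)^{r_j}$. Thus $\E\langle\Psi,f\rangle$ is determined for every kernel of order at most $K+1$.

Let $P$ and $P'$ give the same values of these expectations. Fix nonnegative $\phi_1,\dots,\phi_K$ as in Lemma~\ref{lem:rep}. Restrict $P$ and $P'$ to $\{N=K\}$, weight them by $\prod_kC_k^2\phi_k(T_k)$, and take the marginals of $(A,B,\bC)$. By Lemma~\ref{lem:rep}, the two finite measures have the same moments. By (A3) they have exponential moments, so they are equal.

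Products $\prod_k\phi_k(t_k)$ increase to the indicator of any open box whose closure lies in $\{0<t_1<\dots<t_K<1\}$. These boxes form a $\pi$-system that generates the Borel sets of the simplex, and countably many of them cover it. Hence $\prod_kC_k^2\,dP=\prod_kC_k^2\,dP'$ on $\{N=K\}$. As all $C_k\neq0$, we get $P=P'$ on $\{N=K\}$.

Subtract this common part. The remainders are finite measures on $\{N\leq K-1\}$ with the same kernel expectations, and the same argument applies with $K-1$ in place of $K$. Continuing down to $N=0$ gives $P=P'$. \qed

\medskip
The proof of Theorem~\ref{thm:nonid} needs some notation. On $\{N=K\}$ we use the coordinates
\[
\theta=(T_1,\dots,T_K,\ H_1,\dots,H_K,\ B_0,B_K).
\]
For $1\leq k<K$ we have $B_k=(H_{k+1}-H_k)/(T_{k+1}-T_k)$. So all $A_k$, $B_k$ and $C_k=B_k-B_{k-1}$ belong to the field $\mathbb{F}$ of real rational functions of $\theta$.

Let $\cD$ be the ring of linear differential operators in $\theta$ with coefficients in $\mathbb{F}$. Let $\cD_j$ consist of the operators of order at most $j$, with $\cD_j=0$ for $j<0$. For $Q\in\cD_j$, define $s_j(Q)\in\mathbb{F}[\omega_1,\dots,\omega_K]$ as follows: keep the terms of order $j$, replace $\partial_{T_k}$ by $\omega_k$, and replace all other derivatives by zero. We write $s(Q)$ when $j$ is the exact order of $Q$, and we call $Q$ \emph{admissible} if $s(Q)\neq0$. Since $s_{i+j}(QR)=s_i(Q)s_j(R)$, products of admissible operators are admissible.

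The next lemma is an instance of the standard argument with good filtrations \citep[see][]{bjork}. We include the short proof.

\begin{lemma}\label{lem:ore}
If $S$ is admissible and $S'\in\cD$, there are an admissible $Q$ and an $R\in\cD$ with $QS'=RS$. Consequently, finitely many admissible operators have an admissible common left multiple.
\end{lemma}

\pfof{Lemma \ref{lem:ore}}
Let $S$ have order $p$, and let $S'\in\cD_r$. Let $\mathcal{M}_j$ be the image of $\cD_j$ in the left module $\mathcal{M}=\cD/\cD S$. For $U\in\cD_j$ we have $SU-US\in\cD_{j+p-1}$, and therefore $S\mathcal{M}_j\subset\mathcal{M}_{j+p-1}$.

Let $v$ be the class of $S'$, and put $\mathcal{N}_j=\cD v\cap\mathcal{M}_j$. The graded ring $\bigoplus_j\cD_j/\cD_{j-1}$ is a polynomial ring over $\mathbb{F}$. Over this ring, $\bigoplus_j\mathcal{N}_j/\mathcal{N}_{j-1}$ is a submodule of the cyclic module $\bigoplus_j\mathcal{M}_j/\mathcal{M}_{j-1}$. By Hilbert's basis theorem it is generated by the classes of finitely many $v_i\in\mathcal{N}_{j_i}$. Induction on $j$ gives $\mathcal{N}_j=\sum_i\cD_{j-j_i}v_i$. Since $v_i\in\cD v$, there is a constant $c\geq0$ with $\mathcal{N}_j\subset\cD_{j+c}v$ for all $j$.

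Take an integer $a>r+c$. Then $S^av\in\mathcal{N}_{r+a(p-1)}\subset\cD_{ap-1}v$, so $S^av=Uv$ for some $U\in\cD_{ap-1}$. The operator $Q=S^a-U$ has $s(Q)=s(S)^a\neq0$. Also $Qv=0$, which means $QS'\in\cD S$.

If $S'$ is admissible too, then $QS'$ is an admissible common left multiple of $S$ and $S'$. The last claim follows by induction. \qed

\pfof{Theorem \ref{thm:nonid}}
It suffices to treat $m=K$. The change of coordinates to $\theta$ is a diffeomorphism. After shrinking $O$, we may therefore assume that $P$ dominates a positive multiple of $d\theta$ on $O$. We may also assume that $[0,1]$ is split into consecutive intervals $I_1,\dots,I_K$, with $T_k$ in the interior of $I_k$ throughout $O$. For $\bk=(k_1\leq\dots\leq k_K)$ in $\{1,\dots,K\}^K$ and $\xi,\eta\in\mathbb{R}^K$, define
\[
F_{\bk}(\theta;\xi,\eta)=\prod_{l=1}^K\int_{I_{k_l}}\exp\{\xi_lx+\eta_lf(x)\}\,dx .
\]
Put $\bk^*=(1,\dots,K)$ and $Z=\exp\{\sum_k(\xi_kT_k+\eta_kH_k)\}$. Then $\cD Z=\mathbb{F}[\xi,\eta]\,Z$. We will find $\cL\in\cD$ that annihilates every $F_{\bk}$ but not every function $e^{\omega^\top\bT}$. Operators in $\cD$ do not involve $\xi$ or $\eta$. The identities in Steps 1 and 2 are identities of meromorphic functions of $(\theta,\xi,\eta)$.

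\smallskip
\emph{Step 1: reduction to the corners.} If $I_k=[\alpha,\beta]$, then for scalars $\xi,\eta$,
\begin{align}\label{four}
\int_{I_k}e^{\xi x+\eta f(x)}dx
={}&\frac{e^{\xi T_k+\eta H_k}}{\xi+\eta B_{k-1}}-\frac{e^{\xi T_k+\eta H_k}}{\xi+\eta B_k}
-\frac{e^{\xi\alpha+\eta L_{k-1}(\alpha)}}{\xi+\eta B_{k-1}}+\frac{e^{\xi\beta+\eta L_k(\beta)}}{\xi+\eta B_k}.
\end{align}
For a given $\bk$, a \emph{term} is a product of $K$ factors. The $l$th factor has one of three forms, where $k=k_l$ and $i\in\{k-1,k\}$:
\begin{itemize}
\item a \emph{line factor}, which depends only on $(A_i,B_i,\xi_l,\eta_l)$;
\item a \emph{pole factor} $e^{\xi_lT_k+\eta_lH_k}/(\xi_l+\eta_lB_i)$;
\item a \emph{corner factor} $e^{\xi_lT_k+\eta_lH_k}$.
\end{itemize}
We attach a line factor or a pole factor to the line $L_i$, and a corner factor to corner $k$. By \eqref{four}, $F_{\bk}$ is a signed sum of terms.

Consider the path graph whose vertices are, in order, $L_0$, corner $1$, $L_1$, \dots, corner $K$, $L_K$. It has $2K$ edges. If at most $K$ vertices cover all the edges, then each of them has degree two and no edge is covered twice. Reading from the left, they must be the $K$ corners. So for every term other than $Z$ there is an edge, say between $L_i$ and corner $k$, with no factor attached to either end.

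Let $L_{i'}$ be the other line through corner $k$, and put
\[
V=\partial_{T_k}+B_{i'}\,\partial_{H_k}.
\]
This operator is admissible, since $s(V)=\omega_k$. It slides corner $k$ along $L_{i'}$, and it fixes all other corners and all lines except $L_i$. It therefore annihilates every factor of the term, except pole factors with indices $(k,i')$, which it turns into corner factors. Thus $V$ maps the term to a possibly empty sum of terms with the same $\bk$, the same line factors and one pole factor fewer.

We now use induction on the number of pole factors, and the common left multiples of Lemma~\ref{lem:ore} to handle sums. It follows that every term is mapped into $\cD Z$ by some admissible operator. If $\bk\neq\bk^*$, or if the term has a line factor, the reduction never reaches $Z$, and some admissible operator annihilates the term.

By \eqref{four}, the terms of $F_{\bk^*}$ without line factors add up to $\eta_1\cdots\eta_K\,W$, where
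\[
W=Z\prod_{k=1}^K\frac{C_k}{(\xi_k+\eta_kB_{k-1})(\xi_k+\eta_kB_k)} .
\]
Taking a common left multiple once more, we obtain an admissible $Q$ with
\begin{equation}\label{QF}
QF_{\bk}=0\quad(\bk\neq\bk^*),\qquad
QF_{\bk^*}=\eta_1\cdots\eta_K\,QW\in\mathbb{F}[\xi,\eta]\,Z .
\end{equation}

\smallskip
\emph{Step 2: the operator $\cL$.} The function $p=(QW)/Z$ is rational in $(\xi,\eta)$, and its denominator is a product of factors $\xi_k+\eta_kB_i$. These are coprime to $\eta_1\cdots\eta_K$, so \eqref{QF} shows that $p\in\mathbb{F}[\xi,\eta]$. Let $S=p(\partial_{\bT},\partial_{\bH})$, with the coefficients on the left. Then $SZ=QW$.

Differentiating $(\xi_k+\eta_kB_i)^{-1}$ in $\theta$ does not change its degree of homogeneity in $(\xi,\eta)$. The top homogeneous part of $p$ therefore arises when all the derivatives in the top order terms of $Q$ fall on $Z$. This part is nonzero because $Q$ is admissible. Evaluating it at $(\xi,\eta)=(\omega,0)$ gives
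\begin{equation}\label{sS}
s(S)=s(Q)\prod_{k=1}^K\frac{C_k}{\omega_k^2}.
\end{equation}
In particular, $S$ is admissible.

Write $\partial_0=\partial_{B_0}$ and $S'=\partial_0S-S\partial_0$. The operator $S'$ is $S$ with its coefficients differentiated, so its order is at most that of $S$. By Lemma~\ref{lem:ore}, $Q_1S'=RS$ for some admissible $Q_1$. If $Q_1$ has order $j$, then $R\in\cD_j$ and
\begin{equation}\label{sR}
s_j(R)\,s(S)=s(Q_1)\,\partial_0s(S).
\end{equation}
Define
\[
\cL=(Q_1\partial_0-R)\,Q .
\]
Since $\partial_0Z=0$, we have $\cL W=(Q_1\partial_0-R)SZ=(Q_1S'-RS)Z=0$. By \eqref{QF}, $\cL F_{\bk}=0$ for every $\bk$.

On the other hand, $e^{-\omega^\top\bT}\cL e^{\omega^\top\bT}$ is a polynomial in $\omega$. By \eqref{sR} and \eqref{sS}, its homogeneous part of degree $j+\operatorname{ord}Q$ is
\begin{align*}
s(Q_1)\,\partial_0s(Q)-s_j(R)\,s(Q)
&=s(Q_1)s(Q)\left\{\frac{\partial_0s(Q)}{s(Q)}-\frac{\partial_0s(S)}{s(S)}\right\}\\
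&=\frac{s(Q_1)s(Q)}{C_1}\neq0 .
\end{align*}
Here we used $\partial_0C_1=-1$ and $\partial_0C_k=0$ for $k\geq2$.

\smallskip
\emph{Step 3: the perturbation.} Choose $\omega\in\mathbb{R}^K$ and a ball in $O$ on which the coefficients of $\cL$ are smooth and $\cL e^{\omega^\top\bT}$ has no zero. Let $\chi\geq0$ be smooth, not identically zero and compactly supported in the ball. Put $\lambda=(\cL^*\chi)\,d\theta$, where $\cL^*$ is the formal adjoint. Then
\[
\int F_{\bk}\,d\lambda=0,\qquad\int e^{\omega^\top\bT}\,d\lambda\neq0 .
\]
The first equation holds for all $\xi,\eta$, because $F_{\bk}$ is smooth in $(\theta,\xi,\eta)$. By symmetry it also holds for unordered $\bk$.

Uniqueness of the Laplace transform for compactly supported signed measures now gives $\int\Phi(f(x_1),\dots,f(x_K))\,d\lambda=0$ for every continuous $\Phi$ and almost every $\bx$. By continuity this holds for every $\bx$. In particular, $\lambda$ has total mass zero. For small $\varepsilon>0$, $P'=P+\varepsilon\lambda$ is a probability law that satisfies (i)--(iii). \qed

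\medskip
The next lemma shows what the $(K+2)$th measurement provides: the number of derivatives of $\phi$ no longer grows with $D$.

\begin{lemma}\label{lem:volt}
Let $D\geq2$ and $\phi\in C^{2K}([0,1]^K)$. There is a kernel $\Psi$ of order $K+2$ and degree $2KD$ such that
\[
\langle\Psi,f\rangle=\phi(\bT)\prod_{k=1}^Kq_D(C_k)
\]
for every trajectory that obeys the restrictions in (A5). Moreover, $\|\Psi\|\leq D^{MD}\|\phi\|_{C^{2K}}$, where $M$ depends only on $K$ and $\delta$.
\end{lemma}

\pfof{Lemma \ref{lem:volt}}
Put $d=2KD$, $H_0=f(0)$, $H_{K+1}=f(1)$ and $\bH=(H_0,\dots,H_{K+1})$. For $k=0,\dots,K$, choose a smooth $\gamma_k$ on $[0,1]^K$ that equals $1/(t_{k+1}-t_k)$ on $\Delta_\delta$. Let $b_k(\bt,\bH)=\gamma_k(\bt)(H_{k+1}-H_k)$, so that $B_k=b_k(\bT,\bH)$. Let $\pi_s(u,v)=\sum_{i=0}^su^iv^{s-i}$, so that $B_k^{s+1}-B_{k-1}^{s+1}=C_k\,\pi_s(B_{k-1},B_k)$.

For an integer $r\geq0$, write
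\[
f(x)^{r+1}=L_0(x)^{r+1}+\sum_{k=1}^K\{L_k(x)^{r+1}-L_{k-1}(x)^{r+1}\}I(x>T_k).
\]
If $\psi\in C^{r+2}$ has compact support in $(0,1)$, integration by parts gives
\begin{equation}\label{jump}
\int\psi^{(r+2)}\frac{f^{r+1}}{r+1}\,dx
=\sum_{k=1}^KC_k\sum_{s=0}^r(-1)^s\pi_s(B_{k-1},B_k)\,\big(\partial_{H_k}^sH_k^r\big)\,\psi^{(r-s)}(T_k).
\end{equation}

Let $\mathcal{B}$ be the space of polynomials $\Lambda=\sum_r\lambda_r(\bt)\bH^r$ of degree at most $d-K$ in $\bH$, with coefficients in $C^{2K}([0,1]^K)$. Here $r=(r_0,\dots,r_{K+1})$. Let $\cI_k$ denote integration in $t_k$ from $0$. Fix a smooth $\chi$ with compact support in $\{0<t_1<\dots<t_K<1\}$ that equals one near $\Delta_\delta$ and satisfies $\sup|\partial^\alpha\chi|\leq M^{|\alpha|+1}(|\alpha|!)^2$. A finite sum of products of rescaled translates of $\kappa$ will do.

For $\Lambda\in\mathcal{B}$, put $\psi_r=\chi\cdot\cI_1^{r_1}\cdots\cI_K^{r_K}\lambda_r$ and consider the functional
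\begin{equation}\label{func}
\sum_rH_0^{r_0}H_{K+1}^{r_{K+1}}\int_{[0,1]^K}
\big(\partial_1^{r_1+2}\cdots\partial_K^{r_K+2}\psi_r\big)(\bx)\prod_{k=1}^K\frac{f(x_k)^{r_k+1}}{r_k+1}\,d\bx .
\end{equation}
The trajectory is linear on $[0,\delta]$ and on $[1-\delta,1]$. So \eqref{line} and its mirror image express $H_0^{r_0}$ and $H_{K+1}^{r_{K+1}}$ as single integrals. Hence \eqref{func} equals $\langle\Psi,f\rangle$ for a kernel of order $K+2$ and degree $d$. At most two derivatives in each variable reach $\lambda_r$, and the Leibniz rule gives
\begin{equation}\label{normPsi}
\|\Psi\|\leq D^{MD}\sum_r\|\lambda_r\|_{C^{2K}} .
\end{equation}

Apply \eqref{jump} in each variable of \eqref{func}. The derivatives of $\psi_r$ vanish at $(T_{k_1},\dots,T_{k_K})$ unless $k_l=l$ for all $l$. Also $\chi=1$ near $\bT$. Therefore \eqref{func} equals $(\cU\Lambda)(\bT,\bH)\prod_kC_k$, where
\[
\cU\Lambda=\sum_{s_1,\dots,s_K\geq0}(-1)^{|s|}\Big\{\prod_{k=1}^K\pi_{s_k}(b_{k-1},b_k)\Big\}
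\Big(\prod_{k=1}^K\partial_{H_k}^{s_k}\cI_k^{s_k}\Big)\Lambda .
\]
Each $b_k$ is linear in $\bH$, so $\cU$ maps $\mathcal{B}$ into itself. Its term with $s=0$ is the identity.

We invert $\cU$ in a weighted norm. For $\rho\geq1$ let
\[
\|\Lambda\|_\rho=\sum_r\max_{|\alpha|\leq2K}\rho^{-|\alpha|}\sup_{\bt}e^{-\rho(t_1+\dots+t_K)}|\partial^\alpha\lambda_r(\bt)| .
\]
In this complete norm, $\cI_k$ has norm at most $1/\rho$ and $\partial_{H_k}$ has norm at most $d$. Multiplication by $b_k$ increases the norm by at most a factor $M_0\geq1$ that does not depend on $\rho$ or $d$. The polynomial $\pi_s$ has $s+1\leq2^s$ terms. With $\rho=8KM_0d$ we obtain
\[
\|\cU-\mathrm{Id}\|\leq\sum_{s\neq0}(2M_0d/\rho)^{|s|}=\Big(1-\frac1{4K}\Big)^{-K}-1\leq\frac13 .
\]
So $\cU$ is invertible and $\|\cU^{-1}\|\leq3/2$.

Finally, write $q_D(c)=c\,\widetilde q(c)$ and $\Gamma=\phi\prod_k\widetilde q(b_k-b_{k-1})$. Then $\Gamma\in\mathcal{B}$ and $\|\Gamma\|_\rho\leq M^D\|\phi\|_{C^{2K}}$. For $\Lambda=\cU^{-1}\Gamma$, the functional \eqref{func} equals $\phi(\bT)\prod_kq_D(C_k)$. Furthermore,
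\[
\sum_r\|\lambda_r\|_{C^{2K}}\leq M\rho^{2K}e^{K\rho}\|\Lambda\|_\rho\leq M^D\|\phi\|_{C^{2K}},
\]
and \eqref{normPsi} completes the proof. \qed

\pfof{Theorem \ref{thm:rate}}
The parameter set in (A5) has nonempty interior. Apply Theorem~\ref{thm:nonid} to the uniform law on a ball inside it. This gives two members of $\mathcal{P}_\delta$ with the same data distribution and different threshold laws, which proves (i). We prove (ii) and (iii) in four steps.

\smallskip
\emph{Step 1: upper bounds.} Let $p_l=\E\phi_l(\bT)$. The law with mass $p_l$ at $hl$ is within $\sqrt K\,h$ of $P_T$ in $W_1$. Also $\|\widetilde p-p\|_1\leq2\|\widehat p-p\|_1$. Hence
\[
W_1(\widehat P_T,P_T)\leq M\big(h+\|\widehat p-p\|_1\big).
\]
By \eqref{q}, $\sum_l|\E\widehat p_l-p_l|\leq K(1-\delta^4)^D$. For the variance we use
\[
\E\big[\sigma^r\mathrm{He}_r\{(\mu+e)/\sigma\}\big]^2
=\sum_{i=0}^r\binom ri^2i!\,\sigma^{2i}\mu^{2(r-i)}\leq(|\mu|+\sigma\sqrt r)^{2r}.
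\]
Since $f$ and $1/g$ are bounded, the standard deviation of $\widehat p_l$ is at most $n^{-1/2}D^{MD}\|\Psi_l\|$. There are at most $Mh^{-K}$ indices $l$, and $h=e^{-D}$. Uniformly over $\mathcal{P}_\delta$, therefore,
\begin{equation}\label{risk}
\E\,W_1(\widehat P_T,P_T)\leq Me^{-\delta^4D}+n^{-1/2}D^{MD}\max_l\|\Psi_l\| .
\end{equation}

Let $m=K+1$. As $h<\delta/4$, the intervals $J_k=[h(l_k-1),h(l_k+1)]$ are disjoint, ordered and contained in $(\delta/2,1)$. Expand $\prod_kq_D(C_k)$ in monomials and apply Lemma~\ref{lem:rep} to each, with $J_0=[0,\delta/2]$. This gives
\[
\|\Psi_l\|\leq D^{MD}h^{-K(2KD+1)}\leq e^{MD^2}.
\]
If $m\geq K+2$, Lemma~\ref{lem:volt} gives $\|\Psi_l\|\leq D^{MD}h^{-2K}$, which is again of the form $D^{MD}$. For the stated choices of $D$ with small $c$, the last term of \eqref{risk} is at most $n^{-1/4}$. Both upper bounds follow.

\smallskip
\emph{Step 2: tools for the lower bounds.} Let $p_\sigma$ be the density of $m$ independent $N(0,\sigma^2)$ variables, and write $f(\bx)=(f(x_1),\dots,f(x_m))$. Let $\lambda$ be a signed measure on the parameter set in (A5), with total mass zero and total variation $\|\lambda\|\in[1/M,M]$. Put
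\[
\epsilon(\lambda)=\sup_{\bx}\int\Big|\int p_\sigma(\by-f(\bx))\,d\lambda\Big|\,d\by .
\]
The laws $(|\lambda|\pm\lambda)/\|\lambda\|$ belong to $\mathcal{P}_\delta$. The total variation distance between their samples is at most $n\epsilon(\lambda)/\|\lambda\|$. If $n\epsilon(\lambda)\to0$, Le Cam's two-point bound gives, for large $n$,
\begin{equation}\label{lecam}
\mathcal{R}_n\geq M^{-1}\Big|\int u(\bT)\,d\lambda\Big|\qquad\text{for every $1$-Lipschitz }u .
\end{equation}

The $j$th derivative of $p_\sigma$ along a vector $\bm v$ has $L_1$ norm at most $\sqrt{j!}\,(|\bm v|/\sigma)^j$, because $\E\,\mathrm{He}_j^2=j!$ under the standard normal law. Thus the Taylor polynomial of degree $j-1$ of $a\mapsto p_\sigma(\cdot-\bm z-a\bm v)$ at $a=0$ has $L_1$ error at most
\begin{equation}\label{taylor}
(|a|\,|\bm v|/\sigma)^j\big/\sqrt{j!}\, .
\end{equation}

Let $\nabla_{a,\ell}$ be the signed measure with mass $(-1)^i2^{-D}\binom Di$ at $a+i\ell/D$, for $i=0,\dots,D$. It has total variation one and annihilates polynomials of degree less than $D$. For smooth $u$, the integral $\int u\,d\nabla_{a,\ell}$ equals $\{-\ell/(2D)\}^D$ times a weighted average of $u^{(D)}$ over $[a,a+\ell]$. We also put $t_k^\circ=k/(K+1)$.

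\smallskip
\emph{Step 3: the lower bound in (iii).} Fix $0<h_0<1/(K+1)-\delta$, and consider
\[
f(x)=\sum_{k<K}(x-t_k^\circ)_++C_K(x-T_K)_+ .
\]
Let $\lambda$ be the product of the measure with masses $+1$ and $-1$ at $T_K=t_K^\circ+h_0$ and $T_K=t_K^\circ$, and the measure $C_K^{-1}\nabla_{1,1/2}(dC_K)$.

Expand $p_\sigma(\by-f(\bx))$ in $C_K$ around zero. The constant term does not depend on $T_K$, so it integrates to zero. The terms of degree $1,\dots,D$ are annihilated by $C_K^{-1}\nabla_{1,1/2}$. By \eqref{taylor}, $\epsilon(\lambda)\leq M^D/\sqrt{D!}$, which is $o(1/n)$ for $D=\lceil3\log n/\log\log n\rceil$.

On $[1,3/2]$ the $D$th derivative of $1/c$ has constant sign and modulus at least $D!\,(2/3)^{D+1}$. Since $D!\geq(D/e)^D$, we get $|\int T_K\,d\lambda|\geq e^{-MD}$. Now \eqref{lecam} gives the bound.

\smallskip
\emph{Step 4: the lower bound in (ii).} Let $D=\lceil2\sqrt{\log n}\rceil$, $h=e^{-D}$ and $J_k=[t_k^\circ,t_k^\circ+h]$. Consider
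\[
f(x)=B_0(x-T_1)+\sum_{k=1}^KC_k(x-T_k)_+,\qquad C_k=B_k-B_{k-1},
\]
with $T_k\in J_k$, $B_0\in[0,1/2]$, $B_K\in[K,K+1/2]$ and $B_k=k$ for $0<k<K$. All $C_k$ lie in $[1/2,3/2]$, and these trajectories obey (A5) for large $n$. Put
\[
\lambda=\nu(dB_0,dB_K)\prod_{k=1}^K\nabla_{t_k^\circ,h}(dT_k),\qquad
\nu=\frac{\nabla_{0,1/2}(dB_0)\,\nabla_{K,1/2}(dB_K)}{C_1\cdots C_K}.
\]
We claim that $\epsilon(\lambda)\leq(Mh)^D$. Fix $\bx\in[0,1]^{K+1}$. At least one of the $K+2$ disjoint sets
\[
[0,t_1^\circ),\quad J_1,\ \dots,\ J_K,\quad(t_K^\circ+h,1]
\]
contains no coordinate of $\bx$. There are three cases.

(a) Suppose this set is $J_k$. With the other parameters fixed, $f(\bx)$ is affine in $T_k\in J_k$, with bounded slope. The measure $\nabla_{t_k^\circ,h}$ annihilates the Taylor polynomial of degree $D-1$ in $T_k-t_k^\circ$. By \eqref{taylor}, the remainder contributes at most $(Mh)^D$.

(b) Suppose this set is $[0,t_1^\circ)$. Write $f(x)=f^+(x)+C_1(T_1-x)_+$, where
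\[
f^+(x)=B_1(x-T_1)+\sum_{k\geq2}C_k(x-T_k)_+ .
\]
The function $f^+$ does not involve $B_0$ and is affine in $T_1$. Also $(T_1-x_j)_+\leq h$ for all $j$. Expand $p_\sigma(\by-f(\bx))$ around $f^+(\bx)$ in powers of $C_1$. The constant term $p_\sigma(\by-f^+(\bx))$ contributes at most $(Mh)^D$, as in (a). For $1\leq r\leq D$, the term of degree $r$ divided by $C_1\cdots C_K$ is $(B_1-B_0)^{r-1}$ times a function that does not involve $B_0$. It is therefore annihilated by $\nabla_{0,1/2}$. By \eqref{taylor}, the remainder contributes at most $(Mh)^{D+1}$.

(c) Suppose this set is $(t_K^\circ+h,1]$. Write $f(x)=f^-(x)+C_K(x-T_K)_+$. Then $f^-$ does not involve $B_K$ and is affine in $T_K$, and $(x_j-T_K)_+\leq h$ for all $j$. The argument in (b) applies with $(T_K,B_K)$ in place of $(T_1,B_0)$.

This proves the claim, and so $n\epsilon(\lambda)\leq nM^De^{-D^2}\to0$.

It remains to bound the separation. The derivative $\partial_{B_0}^D\partial_{B_K}^D(C_1\cdots C_K)^{-1}$ equals $(-1)^D(2D)!\,C_1^{-2D-1}$ if $K=1$. It equals $(-1)^D(D!)^2(C_1C_K)^{-D-1}$ if $K\geq2$. In both cases it has constant sign and modulus at least $(D!)^2M^{-D}$. Hence $|\int d\nu|\geq e^{-MD}$. The $1$-Lipschitz function $u(\bt)=(h/D-|\bt-\bt^\circ|)_+$ vanishes at every threshold vector charged by $\lambda$ except $\bt^\circ$. Therefore
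\[
\Big|\int u(\bT)\,d\lambda\Big|=\frac hD\,2^{-KD}\Big|\int d\nu\Big|\geq e^{-MD},
\]
and \eqref{lecam} gives the lower bound in (ii). \qed

\pfof{Proposition \ref{prop:rootn}}
Take any closed interval $J_0\subset[0,1]$ of positive length to the left of $J_1$. By Lemma~\ref{lem:rep}, \eqref{est} is an average of independent and identically distributed variables with mean $\mu$. Each is bounded in absolute value by a polynomial in $|\bY_i|$, so it has finite variance by (A3) and (A4). The multivariate central limit theorem applies. \qed

\pfof{Proposition \ref{prop:growth}}
For a smooth compactly supported $\Phi(x,y)$, let
\[
F(T,B,H)=\int_0^T\Phi\{x,H+B(x-T)\}\,dx+\int_T^1\Phi(x,H)\,dx=\int_0^1\Phi(x,f(x))\,dx .
\]
With $\Phi_y$ evaluated at $(x,H+B(x-T))$, differentiation gives
\begin{gather*}
\partial_TF=-B\int_0^T\Phi_y\,dx,\qquad
\partial_BF=\int_0^T(x-T)\Phi_y\,dx,\\
(\partial_T+B\partial_H)\partial_BF=-\int_0^T\Phi_y\,dx .
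\end{gather*}
So $F$ is annihilated by $\cL=\partial_T-B(\partial_T+B\partial_H)\partial_B$. The formal adjoint is
\[
\cL^*\chi=-\partial_T\chi-\partial_B\{(\partial_T+B\partial_H)(B\chi)\}.
\]

Let $w$ be the logistic density of $H$, and let $v(H)=2\int_{-\infty}^Hw-1$. Let $a(T)$ and $b(B)$ be smooth probability densities with compact support in the interiors of the ranges of $T$ and $B$. Take $\chi=a(T)b(B)w(H)v(H)$. Since $|(wv)'|\leq Mw$, we have $|\cL^*\chi|\leq Mp_0$, where $p_0$ is the density of $P_0$. Also $\cL^*\chi$ integrates to zero. For small $\varepsilon>0$, the functions $p_0\pm\varepsilon\cL^*\chi$ are therefore the densities of laws $P_\pm$ with the same support as $P_0$.

Integration by parts gives $\int F\,\cL^*\chi=0$ for every $\Phi$. This yields (i) for almost every $x$, and by continuity for every $x$. Integrating out $B$ changes the density of $(T,H)$ by $\mp\varepsilon a'(T)w(H)v(H)$. Hence
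\[
\E_\pm(T\mid H)=\E_0T\pm\varepsilon v(H),
\]
which proves (ii) because $v$ is strictly increasing. \qed

\begin{thebibliography}{99}

\bibitem[Arellano and Bonhomme(2012)]{arellano}
Arellano, M., Bonhomme, S., 2012. Identifying distributional characteristics in random coefficients panel data models. Review of Economic Studies 79, 987--1020.

\bibitem[Beran and Hall(1992)]{beranhall}
Beran, R., Hall, P., 1992. Estimating coefficient distributions in random coefficient regressions. Annals of Statistics 20, 1970--1984.

\bibitem[Beran and Millar(1994)]{beranmillar}
Beran, R., Millar, P.W., 1994. Minimum distance estimation in random coefficient regression models. Annals of Statistics 22, 1976--1992.

\bibitem[Bj\"ork(1979)]{bjork}
Bj\"ork, J.-E., 1979. Rings of Differential Operators. North-Holland, Amsterdam.

\bibitem[Cai and Low(2011)]{cai}
Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 39, 1012--1041.

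\bibitem[Dominicus et al.(2008)]{dominicus}
Dominicus, A., Ripatti, S., Pedersen, N.L., Palmgren, J., 2008. A random change point model for assessing variability in repeated measures of cognitive function. Statistics in Medicine 27, 5786--5798.

\bibitem[Feder(1975)]{feder}
Feder, P.I., 1975. On asymptotic distribution theory in segmented regression problems: identified case. Annals of Statistics 3, 49--83.

\bibitem[Gaillac and Gautier(2022)]{gaillac}
Gaillac, C., Gautier, E., 2022. Adaptive estimation in the linear random coefficients model when regressors have limited variation. Bernoulli 28, 504--524.

\bibitem[Hansen(2017)]{hansen}
Hansen, B.E., 2017. Regression kink with an unknown threshold. Journal of Business \& Economic Statistics 35, 228--240.

\bibitem[Hinkley(1969)]{hinkley}
Hinkley, D.V., 1969. Inference about the intersection in two-phase regression. Biometrika 56, 495--504.

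\bibitem[Hoderlein et al.(2010)]{hoderlein}
Hoderlein, S., Klemel\"a, J., Mammen, E., 2010. Analyzing the random coefficient model nonparametrically. Econometric Theory 26, 804--837.

\bibitem[John(1938)]{john}
John, F., 1938. The ultrahyperbolic differential equation with four independent variables. Duke Mathematical Journal 4, 300--322.

\bibitem[Kiuchi et al.(1995)]{kiuchi}
Kiuchi, A.S., Hartigan, J.A., Holford, T.R., Rubinstein, P., Stevens, C.E., 1995. Change points in the series of T4 counts prior to AIDS. Biometrics 51, 236--248.

\bibitem[Kotlarski(1967)]{kotlarski}
Kotlarski, I., 1967. On characterizing the gamma and the normal distribution. Pacific Journal of Mathematics 20, 69--76.

\bibitem[Lepski et al.(1999)]{lepski}
Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 221--253.

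\bibitem[Li et al.(2011)]{li}
Li, C., Wei, Y., Chappell, R., He, X., 2011. Bent line quantile regression with application to an allometric study of land mammals' speed and mass. Biometrics 67, 242--249.

\bibitem[Masten(2018)]{masten}
Masten, M.A., 2018. Random coefficients on endogenous variables in simultaneous equations models. Review of Economic Studies 85, 1193--1250.

\bibitem[Merrell(1931)]{merrell}
Merrell, M., 1931. The relationship of individual growth to average growth. Human Biology 3, 37--70.

\bibitem[Muggeo et al.(2014)]{muggeo}
Muggeo, V.M.R., Atkins, D.C., Gallop, R.J., Dimidjian, S., 2014. Segmented mixed models with random changepoints: a maximum likelihood approach with application to treatment for depression study. Statistical Modelling 14, 293--313.

\bibitem[Newey and Powell(1987)]{newey}
Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. Econometrica 55, 819--847.

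\bibitem[Wu and Yang(2020)]{wu}
Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics 48, 1981--2007.

\bibitem[Yao et al.(2005)]{yao}
Yao, F., M\"uller, H.-G., Wang, J.-L., 2005. Functional data analysis for sparse longitudinal data. Journal of the American Statistical Association 100, 577--590.

\bibitem[Zhang and Li(2016)]{zhang}
Zhang, F., Li, Q., 2016. A continuous threshold expectile model. arXiv:1611.02609.

\end{thebibliography}
\end{document}
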